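# On the Effect of Perturbation Reuse in Scaling LLM Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified Best-of-$N$ sampling builds each prompt from several perturbations, such as a role, an instruction and a solution idea. Existing analyses draw these afresh for every attempt, while practical schemes store and recombine them. We ask whether a well-chosen pattern of reuse can beat fresh sampling. We first explain **why** reuse gains little. On a question with success probability $\Theta(1/N)$, any $N$ attempts are worth at most $N+O(1)$ fresh attempts with two diversity sources, and $N+O(\sqrt N)$ with any fixed number of sources. The bounds hold for every solver and every reuse pattern. We then show **when** reuse helps: with three sources, a Latin square can gain $\Omega(\sqrt N)$ attempts, so the square-root order is sharp. Finally, we show that reuse cannot improve the exponent or the leading constant of a power-law scaling curve. In combinatorial terms, Sidorenko's inequality, which is false in general, holds for all partite hypergraphs up to a vanishing additive error.

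## 1 Introduction

Best-of-$N$ sampling makes $N$ attempts at a question and succeeds if a verifier accepts one of them. Perturbing the prompt can make this search more effective (Naik et al., 2023; Wang et al., 2025). The theory of Wang et al. concerns *hybrid diversity*, in which each attempt independently draws a decoding configuration and an auxiliary perturbation. Their experiments also combine roles and instructions with generated ideas, resample ideas from a stored pool, and vary the size of that pool. Larger pools perform better.

This suggests that drawing everything afresh is the best way to use the given sources. For one source, Jensen's inequality proves it. With several sources, however, attempts can share some perturbations and differ in others, following a grid, a Latin square or an irregular pattern. For two sources, the optimality of fresh sampling is Sidorenko's conjecture, which was recently disproved (OpenAI, 2026). *We therefore ask how much the best pattern of reuse can gain.* Table 1 gives the answer.

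| Sources | Earlier upper bounds | This paper |
|---|---|---|
| $d=1$ | $0$ | $0$ |
| $d=2$ | $O(\Delta)$, or the size of the smaller pool | $O(1)$ |
| $d\ge3$ | $O(\Delta)$ | $\Theta(\sqrt N)$ |

**Table 1: Largest gain from reuse, counted in extra fresh attempts.** The success probability is $\lambda/N$, with $d$ and $\lambda$ fixed. Here $\Delta$ is the largest number of times one perturbation is used. The $O(\Delta)$ bound requires $\Delta/N$ to be small, and a full grid already has $\Delta=N^{1-1/d}$. See Section 6.

We ➊ bound the gain of every reuse pattern, ➋ identify when a gain occurs, and ➌ derive the consequence for scaling curves. Our contributions are:

★ We prove the upper bounds in Table 1, with no regularity assumption on the solver or the pattern. They include a penalty for reusing perturbations that raise the success rate.

★ We give a matching construction for every $d\ge3$.

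★ We show that fresh sampling is asymptotically optimal on benchmarks with power-law difficulty.

## 2 Preliminaries

**Task description.** Fix a question and $d$ diversity sources with distributions $\Pi_1,\dots,\Pi_d$. The sources may depend on the question. Given perturbations $x=(x_1,\dots,x_d)$, the solver's response is accepted with probability $W(x)$. The function $W$ is arbitrary, measurable and $[0,1]$-valued. Let $p$ be its mean under $\Pi_1\times\dots\times\Pi_d$.

**Best-of-$N$ with reuse.** Each source has its own *labels*, and each label $v$ of source $i$ receives an independent draw $X_v\sim\Pi_i$. A *design* $\mathcal D$ is a list of $N$ *attempts*, each consisting of one label from every source. It is chosen without looking at the draws, and repeated attempts are allowed. Responses are independent given the draws. With $W_e=W(X_e)$, the failure probability is
$$P_{\mathcal D}=\mathbb E\prod_{e\in\mathcal D}(1-W_e).$$
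Fresh sampling uses each label once and fails with probability $P_{\rm div}=(1-p)^N$. The *effective budget* of a design is $N_{\rm eff}=\log P_{\mathcal D}/\log(1-p)$.

## 3 Why Reuse Gains Little: A Theoretical Perspective

**Setting.** We consider $Np\le\lambda$ for a fixed $\lambda$. On the remaining questions, fresh sampling already fails with probability at most $e^{-\lambda}$.

**Dispersion under reuse.** For a subset $K$ of an attempt $e$, let $m(K)$ be the number of attempts containing $K$, and put $w_K=\mathbb E[W_e\mid X_K]$. This does not depend on which $e\supseteq K$ is used. Define the *level* of $e$ and the *dispersion* of the design by
$$\mu_e=\max\{m(K)w_K: K\subseteq e,\ m(K)\ge2,\ w_K>2p\},\qquad 
\mathrm{Disp}=\sum_e\mathbb E[W_e\min(1,\mu_e)],$$
where an empty maximum is $0$.

**Remark (Intuition for dispersion).** The quantity $m(K)w_K$ is the expected number of successes among attempts sharing $K$, given the shared draws. Dispersion is large when favorable shared perturbations make successes arrive together. Only one of those successes is needed.

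**Main result.** Put $\kappa_N=1/N$ if $d=2$, and $\kappa_N=1/\sqrt N$ if $d\ge3$.

**Theorem 3.1 (Limit on the gain from reuse).** *For every $d\ge2$ and $\lambda\ge1$ there are $c,C>0$ such that every solver and design with $Np\le\lambda$ satisfy*
$$P_{\mathcal D}\ \ge\ e^{-Np}+c\cdot\mathrm{Disp}-C\kappa_N .$$

The proof is in Appendix A. Since $e^{-Np}\ge P_{\rm div}$, the gain $P_{\rm div}-P_{\mathcal D}$ is at most $C\kappa_N$. For fixed $Np>0$, taking logarithms gives $N_{\rm eff}\le N+O(N\kappa_N)$.

> *The theorem has two consequences. (i) **Bounded benefit.** Recombination is worth $O(1)$ extra attempts with two sources and $O(\sqrt N)$ with more. (ii) **A price for dispersion.** Once dispersion exceeds a constant multiple of $\kappa_N$, reuse is strictly worse than fresh sampling.*

## 4 When Reuse Is Effective

**Condition-I: Three or more sources.** A third source allows the gain to grow with $N$.

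**Theorem 4.1 (Latin squares attain the bound).** *Fix $d\ge3$ and $\lambda>0$, and let $p=\lambda/N$. There are solvers and designs with*
$$P_{\rm div}-P_{\mathcal D}\ \ge\ \Big(\frac{\lambda^2e^{-\lambda}}9-o(1)\Big)\frac1{\sqrt N}.$$
*Consequently, the supremum of $N_{\rm eff}-N$ over all solvers with this $p$ and all designs is $\Theta(\sqrt N)$.*

In the construction, each perturbation has a random topic, and an attempt succeeds when two of its topics agree. No single perturbation changes the success rate. The gain comes from triples of attempts in which two successes force the third.

**Condition-II: Resampling from a pool.** Drawing from stored pools with replacement never helps.

**Proposition 4.2.** *If attempts choose their label tuples i.i.d., independently of the draws, the failure probability is at least $P_{\rm div}$.*

*Proof.* Given the draws, it equals $(1-\hat p)^N$ for a random variable $\hat p$ with mean $p$. Apply Jensen's inequality. ∎

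**Condition-III: Much larger budgets.** Some restriction on $Np$ is necessary for the bound on $N_{\rm eff}$. At a suitable budget of order $p^{-2}$, the same Latin square has $N_{\rm eff}\ge(1+c)N$ (Appendix A.6). Both failure probabilities are then exponentially small in $1/p$.

## 5 How Effective Is Reuse on a Benchmark

Now let the question $\mathbf r$ be random, and allow the design to depend on it. Bars denote averages over questions, and $P^{\inf}=\Pr[p(\mathbf r)=0]$. Polynomial tails of $p(\mathbf r)$ are a standard explanation of power-law inference scaling (Schaeffer et al., 2025).

**Corollary 5.1.** *Fix $d\ge2$. The following hold uniformly over designs as $N\to\infty$.*

1. *$P_{\mathcal D}\ge P_{\rm div}-o(1)$, uniformly over all solvers and all $p\in[0,1]$.*
2. *If $\Pr[0<p(\mathbf r)\le x]=\Theta(x^\alpha)$ as $x\to0$, for some $\alpha>0$, then*
$$\bar P_{\mathcal D}-P^{\inf}\ \ge\ (1-o(1))\,(\bar P_{\rm div}-P^{\inf}).$$

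> *On such a benchmark, rearranging perturbations improves neither the asymptote, the exponent nor the leading constant of the scaling curve.*

## 6 Additional Related Work

The quantity $P_{\mathcal D}$ is the homomorphism density of a $d$-partite hypergraph in the kernel $1-W$, and $P_{\mathcal D}\ge P_{\rm div}$ is the inequality of Sidorenko (1993). For graphs, Conlon, Fox and Sudakov (2010) bound the excess exponent by the *width*, which is at most the size of the smaller side. Lovász (2011) proves the inequality near constant kernels, in a neighborhood depending on the graph. For hypergraphs, Lee (2025) gives general exponent bounds that lose at least a constant factor. Conlon, Lee and Sidorenko (2023) show that linear hypergraphs containing a loose triangle violate the inequality. Theorem 4.1 uses a many-valued version of their pairwise kernel.

The local lemma (Erdős and Lovász, 1975) gives the $O(\Delta)$ entries in Table 1. The usual Chen–Stein bounds (Arratia, Goldstein and Gordon, 1989) likewise depend on the sizes of dependency neighborhoods. Chen, Hou and Liu (2026) remove degree restrictions by conditioning before applying the local lemma. They obtain the existence of an embedding, rather than the Poisson probability needed here. Our proof uses the decomposition of Hoeffding (1948), a Lindeberg-type interpolation, and a truncation in the spirit of the deletion method (Janson and Ruciński, 2004).

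Li et al. (2026) improve pass@$k$ by stratifying the decoder's random numbers. Their method controls the values of the draws, so it lies outside our model.

## 7 Conclusion

With three or more sources, the largest benefit of recombining independent perturbations is of order $\sqrt N$ attempts. With two, it is bounded. These are statements about orders of growth: our constants are very large, and the sharp rate requires fixed $d$ and bounded $Np$. We do not determine whether two sources give any strict gain in this regime, or what happens when $d$ grows with $N$.

## References

- R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.
- J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, 1980.
- S. Chen, X. Hou, X. Liu. Improved Sidorenko bound for hypergraph Turán densities. arXiv:2610.18944, 2026.
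- D. Conlon, J. Fox, B. Sudakov. An approximate version of Sidorenko's conjecture. *GAFA* 20, 2010.
- D. Conlon, J. Lee, A. Sidorenko. Extremal numbers and Sidorenko's conjecture. arXiv:2307.04588, 2023.
- P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*, 1975.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- S. Janson, A. Ruciński. The deletion method for upper tail estimates. *Combinatorica* 24, 2004.
- H. Lee. On Sidorenko exponents of hypergraphs. arXiv:2509.08680, 2025.
- M. Y. Li et al. QuasiMoTTo: Quasi-Monte Carlo test-time scaling. arXiv:2607.01179, 2026.
- L. Lovász. Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture. *Electron. J. Combin.* 18, 2011.
- R. Naik et al. Diversity of thought improves reasoning abilities of LLMs. arXiv:2310.07088, 2023.
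- OpenAI. A counterexample to Sidorenko's conjecture. Preprint, github.com/openai/math, 2026.
- R. Schaeffer et al. How do large language monkeys get their power (laws)? *ICML*, 2025.
- A. Sidorenko. A correlation inequality for bipartite graphs. *Graphs Combin.* 9, 1993.
- T. Wang et al. On the effect of sampling diversity in scaling LLM inference. arXiv:2502.11027, 2025.

## Appendix A. Theoretical Details

We replace the outcomes of the attempts by an additive statistic $\Lambda$, to which Jensen's inequality applies. The replacement costs $O(\kappa_N)$ plus a small multiple of a truncated dispersion $\sigma$. We then show that the inequalities used along the way have enough slack to absorb the second cost.

### A.1 Preliminaries and Notation

Constants $c,C>0$ depend only on $d$ and $\lambda$. They never depend on the parameter $\gamma\in(0,1/2)$, which is chosen at the end in terms of $d,\lambda$. Since $\mathrm{Disp}\le\lambda$, we may assume $N$ is large in terms of $d,\lambda,\gamma$.

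The letters $B,I,J,K$ denote possibly empty subsets of attempts. The Hoeffding components of a function $g$ are
$$g^{=J}=\sum_{B\subseteq J}(-1)^{|J\setminus B|}\,\mathbb E[g\mid X_B].$$
They are orthogonal, and $\mathbb E[g\mid X_K]=\sum_{J\subseteq K}g^{=J}$.

**Truncation.** Put $\theta=2^{d+1}e^\lambda$, and call $K$ *overloaded* if $m(K)w_K>\theta$. Define
$$a_e=W_e\mathbf 1[\text{no }K\subseteq e\text{ is overloaded}],\quad 
\delta=\sum_e\mathbb E[W_e-a_e],\quad \sigma=\sum_e\mathbb E[a_e\mu_e].$$
Then $\mathrm{Disp}\le\sigma+\delta$. The probability that some set is overloaded is at most
$$\theta^{-1}\sum_K\sum_{e\supseteq K}\mathbb E[W_e\mathbf 1(K\text{ overloaded})]\le 2^d\delta/\theta.$$
Therefore
$$P_{\mathcal D}\ge\mathbb E\prod_e(1-a_e)-\tfrac12e^{-\lambda}\delta.\tag{1}$$

**Thresholds.** The *weight* of a family of events $(\mathcal B_e)$ is $\sum_e\mathbb E[a_e\mu_e\mathbf 1_{\mathcal B_e}]$. We make three choices by averaging.

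*First,* each attempt has $2^d$ subsets. So some $\eta=\gamma^i$, with $1\le i\le\lceil2^d/\gamma\rceil$, makes the events
$$\mathcal W_e=\{\gamma\eta<m(K)w_K\le\eta\text{ for some }K\subseteq e\}$$
have weight at most $\gamma\sigma$.

*Second,* put $\epsilon=\gamma\eta/\theta$ and $S_0=\emptyset$. Obtain $S_{k+1}$ from $S_k$ by adding every label $v\notin S_k$ such that $m(K\cup\{v\})>\epsilon m(K)$ for some $K\subseteq S_k$. Each $K$ adds at most $d/\epsilon$ labels. Each attempt meets $S_{k+1}\setminus S_k$ for at most $d$ values of $k$. Choose $1\le k\le\lceil d/(\gamma\eta)\rceil$ so that the attempts meeting this difference have weight at most $\gamma\eta\sigma$.

Write $S=S_k$, $S^+=S_{k+1}$ and $R=2^{|S^+|}$. Then $R$ is bounded in terms of $d,\lambda,\gamma$, and
$$\begin{aligned}
m(K)&\le\epsilon\,m(K')&&\text{if }K'\subseteq K\cap S\text{ and }K\not\subseteq S^+,\\
2p\,m(K)&\le2\epsilon\lambda\le\eta&&\text{if }K\not\subseteq S.
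\end{aligned}\tag{2}$$

*Third,* put $\tau_0=2$ if $d=2$, and $\tau_0=\sqrt{N/\gamma}$ otherwise. Choose $\tau=\tau_0(R/\gamma)^i$, with $0\le i<\lceil2^d/\gamma\rceil$, so that attempts having a subset with $\tau\le m(K)<R\tau/\gamma$ have weight at most $\gamma\sigma$.

Call $K$ *heavy* if $m(K)\ge\tau$, and *light* otherwise. The empty set is heavy, as is every subset of a heavy set. There are at most $2^dN/\tau$ heavy sets. Let $m_e$ be the smallest multiplicity $m(K)$ of a heavy subset of $e$. Then
$$\sum_e\mathbb E[a_e\mu_e]\min(1,R\tau/m_e)\le2\gamma\sigma.\tag{3}$$
Our error allowance is
$$\mathcal E=\gamma\sigma+R\tau/N.$$

**Splitting.** Call $e$ *irregular* if some $K\subseteq e$ has $K\not\subseteq S$, $m(K)\ge2$ and $m(K)w_K>\eta$. This event is determined by $X_e$, and by (2) it implies $\mu_e>\eta$. Let $u_e$ be $a_e$ restricted to this event, and let $r_e$ be $a_e$ restricted to its complement, with two exceptions:

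- Set $r_e=u_e=0$ if $e\cap S^+$ is light. This affects at most $R\tau$ attempts.
- Set $u_e=0$ if $e$ meets $S^+\setminus S$.

Thus $e\cap S=e\cap S^+$ is heavy whenever $u_e\not\equiv0$. Put $b_e=r_e+u_e$. The discarded mass satisfies
$$\rho:=\sum_e\mathbb E[a_e-b_e]\le R\tau p+\gamma\sigma\le C\mathcal E.\tag{4}$$
The truncation gives
$$\mathbb E[b_f\mid X_K]\le\min\{w_K,\theta/m(K)\}\qquad(K\subseteq f).\tag{5}$$

**Lemma A.1.** *Let $Y=\sum_f\sum_{B\subseteq f}\mathbb E[b_f\mid X_B]$. For every set $U$ of at most $d(d+1)$ labels, $\mathbb E[(1+Y)^d\mid X_U]\le C$.*

*Proof.* For any $U$, (5) gives
$$\mathbb E[Y\mid X_U]\le2^d\sum_{K\subseteq U}\sum_{f\supseteq K}\mathbb E[b_f\mid X_K]\le2^{d+|U|}\theta.$$
For higher moments, expand one factor of $Y$, condition additionally on the labels of its attempt $f$, and induct. ∎

Hence a factor $(1+Y)^d$ multiplying a nonnegative function of at most $d+1$ attempts can be replaced by $C$ under an expectation. We use this without further comment.

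### A.2 Interpolation

Define
$$\tilde r_e=\sum_{J\subseteq e,\ J\text{ heavy}}r_e^{=J},\qquad 
\tilde u_e=\mathbb E[u_e\mid X_{e\cap S}],\qquad \Lambda=\sum_e(\tilde r_e+\tilde u_e).$$
Then $\mathbb E\Lambda=Np-\delta-\rho$ and $\Lambda=\sum_{J\text{ heavy}}\Lambda_J$, where
$$\Lambda_J=\sum_{f\supseteq J}b_f^{=J}\ \text{ if }J\subseteq S,\qquad 
\Lambda_J=\sum_{f\supseteq J}r_f^{=J}\ \text{ otherwise}.$$
In particular, $|\Lambda_J|\le2^d\theta$ and $\sum_J|\Lambda_J|\le2^dY$.

Since $\Lambda$ can be negative, we modify the exponential. Let $\phi(x)=e^{-x}$ for $x\ge0$, and $\phi(x)=\sum_{i=0}^d|x|^i/i!$ for $x<0$. This function is $d$ times continuously differentiable and satisfies
$$\phi,\phi''\ge e^{-|x|},\qquad x(\phi+\phi')\le0,\qquad |\phi^{(i)}|\le(1+|x|)^d\quad(0\le i\le d).$$
For $0\le s\le1$, put
$$G=\phi((1-s)\Lambda)\prod_f(1-sb_f),\qquad\Phi(s)=\mathbb EG.$$
Let $G_e$ be $G$ without the factor $1-sb_e$. Differentiating and using $x(\phi+\phi')\le0$ gives
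$$-\Phi'(s)\le\sum_e\mathbb E[u_eG_e-\tilde u_eG]+\sum_e\mathbb E[r_eG_e-\tilde r_eG].\tag{6}$$

Call an attempt $f\ne e$ *near* $e$ if $e\cap f$ is light. There are at most $2^d\tau$ such attempts. Define
$$\Gamma=\sum_e\sum_{f\text{ near }e}\mathbb E[r_eb_f]+\sum_e\sum_{f\ne e,\ e\cap f\not\subseteq S}\mathbb E[u_eb_f].$$

**Proposition A.2.** $\Phi(1)\ge\Phi(0)+c\Gamma-C\mathcal E$.

*Proof.* Suppose $F$ is obtained from $G_e$ by deleting the factors of a set $\mathcal N$ of attempts. Then $F-G_e\ge sG_e\sum_{f\in\mathcal N}b_f$. For $s\le1/2$ we have $G_e\ge e^{-CY}$, so Jensen's inequality and Lemma A.1 give $\mathbb E[G_e\mid X_{e\cup f}]\ge c$. Thus, for $g\in\{r_e,u_e\}$,
$$\mathbb E[g(F-G_e)]\ge cs\,\mathbf 1[s\le\tfrac12]\sum_{f\in\mathcal N}\mathbb E[gb_f].\tag{7}$$

**Irregular terms.** Suppose $u_e\not\equiv0$, and put $U=e\setminus S$. This set is nonempty and disjoint from $S^+$. Obtain $F$ from $G$ by deleting the factors of all attempts meeting $U$. Obtain $F^\circ$ from $F$ by also deleting every $\Lambda_J$ with $J\cap U\ne\emptyset$. Since $F^\circ$ does not involve $X_U$, we have $\mathbb E[(u_e-\tilde u_e)F^\circ]=0$. Hence
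$$\mathbb E[u_eG_e-\tilde u_eG]=-\mathbb E[u_e(F-G_e)]+\mathbb E[u_e(F-F^\circ)]+\mathbb E[\tilde u_e(F^\circ-G)].$$
The first term is handled by (7).

For the second, $|F-F^\circ|$ is at most $C(1+Y)^d$ times a sum of terms $\mathbb E[r_f\mid X_B]$, with $B$ heavy and $f$ meeting $U$. Given $X_e$, such a term has mean $\mathbb E[r_f\mid X_{K'}]$, where $K'=B\cap e$.

- If $K'\subseteq S$, then (2) and (5) bound the sum over $f$ by $C\theta\epsilon=C\gamma\eta$.
- Otherwise, the term vanishes unless $m(K')w_{K'}\le\eta$. Its sum over $f$ is at most $C\eta(\gamma+\mathbf 1_{\mathcal W_e})$.

Since $\mu_e>\eta$ wherever $u_e>0$, the second terms sum to at most $C\gamma\sigma$.

For the third term, bound $|F^\circ-G|$ in the same way, now by terms $\mathbb E[b_f\mid X_B]$ with $f$ meeting $U$. Condition on $X_{e\cap S}$. Only the case $K'\subseteq S$ occurs, so the total is again at most $C\gamma\sigma$.

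**Regular terms.** Suppose $r_e\not\equiv0$. Now obtain $F$ from $G_e$ by deleting the factors of attempts near $e$. Then
$$\mathbb E[r_eG_e-\tilde r_eG]=-\mathbb E[r_e(F-G_e)]+\mathbb E[\tilde r_e(F-G)]+\mathbb E[(r_e-\tilde r_e)F].$$
The first term is handled by (7). For heavy $B\subseteq e$ and any $f$,
$$\mathbb E\big[\mathbb E[r_e\mid X_B]\,b_f\big]\le\mathbb E[r_ew_{B\cap f}]\le\mathbb E[r_e(2p+\mu_e/m_e)].$$
The functions $F$ and $G$ differ in at most $C\tau$ factors. By (3), the second terms therefore sum to at most $C\mathcal E$.

Lemma A.3 below bounds the sum of the third terms by $C\mathcal E$. Integrating (6) completes the proof. ∎

### A.3 The Remainder

**Lemma A.3.** *With $F=F(e)$ as in the regular case, $\sum_e|\mathbb E[(r_e-\tilde r_e)F]|\le C\mathcal E$.*

*Proof.* **Cancellation.** Group the ingredients of $F$ by their intersection $I$ with $e$. Only heavy intersections occur, so
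$$F=\phi\Big((1-s)\sum_I\ell_I\Big)\prod_I(1-y_I),$$
where
$$\ell_I=\sum_{J:\,J\cap e=I}\Lambda_J,\qquad y_I=1-\prod_{f\ne e:\,f\cap e=I}(1-sb_f).$$

For a family $\mathcal C$ of nonempty heavy subsets of $e$, let $F[\mathcal C]$ be obtained by setting $y_I=\ell_I=0$ for nonempty $I\notin\mathcal C$. Möbius inversion gives
$$F=\sum_{\mathcal C}F_{\mathcal C},\qquad F_{\mathcal C}=\sum_{\mathcal C'\subseteq\mathcal C}(-1)^{|\mathcal C\setminus\mathcal C'|}F[\mathcal C'].$$
Among the labels of $e$, the function $F_{\mathcal C}$ involves only those in $\bigcup\mathcal C$. If this union is heavy, then $\mathbb E[(r_e-\tilde r_e)F_{\mathcal C}]=0$.

Otherwise, choose at most $d$ members of $\mathcal C$ with the same union, and discard those contained in $S^+$. Call the remaining sets $I_1,\dots,I_j$. Since $e\cap S^+$ is heavy, $j\ge1$. Moreover,
$$I_1,\dots,I_j\text{ are distinct, heavy, and not contained in }S^+;\qquad 
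I_1\cup\dots\cup I_j\cup(e\cap S^+)\text{ is light}.\tag{8}$$
Scale each pair $(y_{I_i},\ell_{I_i})$ by a parameter in $[0,1]$ and integrate the mixed derivative. This gives
$$|F_{\mathcal C}|\le C(1+Y)^d\prod_{i=1}^j(y_{I_i}+|\ell_{I_i}|).$$

**Clusters.** A *term* is a triple $g=(f,J,B)$ with $B\subseteq J\subseteq f$, where $J=f$ or $J$ is heavy. Its *support* is $J$. Give it a tuple that agrees with $X$ on $B$ and has independent new draws on $f\setminus B$. Let $b_g$ and $\mu_g$ be $b_f$ and $\mu_f$ evaluated on that tuple, so that $\mathbb E[b_g\mid X]=\mathbb E[b_f\mid X_B]$.

The quantity $y_I+|\ell_I|$ is at most the sum of $\mathbb E[b_g\mid X]$ over terms whose support meets $e$ in exactly $I$. Also, $|r_e-\tilde r_e|\le C\sum_{B\subseteq e}\mathbb E[r_e\mid X_B]$.

Accordingly, a *cluster* consists of a term $(e,e,B)$ and terms $g_1,\dots,g_j$, with $1\le j\le d$, whose supports meet $e$ in sets $I_1,\dots,I_j$ satisfying (8). We write $e$ for the first term and evaluate it using $r_e$. Different members use independent new draws. It suffices to prove
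$$\sum_{\text{clusters}}\mathbb E\Big[r_e\prod_{i=1}^jb_{g_i}\Big]\le C\mathcal E.\tag{9}$$
We will use one consequence of (8): *given $I_1,\dots,I_j$, there are at most $R\tau$ choices of $e$.*

**Exposure bounds.** Reveal the members' tuples one at a time, and let $\mu$ be the level of the first member. Suppose the next support meets the union of the earlier supports in $K$. The conditional mean of the next factor obeys these bounds:

- **(a)** It is at most $\theta/m(K)$.
- **(b)** If $m(K)\ge2$, it is at most $2p+\mu/m(K)$, provided only one member has been revealed or we restrict the new member to level at most $\mu$.
- **(c)** If $m(K)\ge2$ and $K\not\subseteq S^+$, it is at most $\eta/m(K)$, provided the new member is $e$, or only $e$ has been revealed and its factor is positive.

Indeed, the already revealed coordinates of the new tuple form a set $K'\subseteq K$. The conditional mean is at most $w_{K'}$, and $m(K')\ge m(K)$. Then (a) follows from (5), and (b) from the definition of level. For (c), use regularity of $e$ if $K'\not\subseteq S$, and use (2) and (5) otherwise.

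There are $O(1)$ choices of $K$, and at most $3^dm(K)$ terms for each. Summing over the next member therefore *costs*, respectively,
$$C,\qquad C(m(K)p+\mu),\qquad C\eta.$$
Every step not mentioned below is bounded by (a). For the first member, we use $\sum_g\mathbb Eb_g\le C$ and $\sum_g\mathbb E[b_g\mu_g]\le C\sigma$.

*Case 1: $j=1$.* Reveal $g_1$, belonging to attempt $f$, and then $e$. For each $I_1$ there are at most $\min(R\tau,m(I_1))$ choices of $e$. By (b), the cost is at most $C(R\tau p+\mu\min(1,R\tau/m_f))$. Now apply (3).

*Case 2: two supports have a light intersection.* They belong to two of the $g_i$, say $g_1,g_2$. Both supports are light, so both are whole attempts. These attempts differ because $I_1\ne I_2$. Their intersection therefore has multiplicity in $[2,\tau)$.

If $m(I_1\cup I_2)\ge2$, reveal $g_1,g_2,e$ in that order. By (b) and (c), the two steps cost $C\eta(\tau p+\mu)$, which suffices.

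If $m(I_1\cup I_2)=1$, there are at most $C\tau$ choices of $(g_2,e)$ given $g_1$. Sum out the other members, bound $b_{g_2}$ by $1$, and apply (b) to $e$ directly after $g_1$. The cost is $C(\tau p+\mu\tau/m_f)$, where $f$ is the attempt of $g_1$. Again (3) applies.

In the remaining cases, $j\ge2$ and all pairwise intersections of supports are heavy. Split the expectation according to which member has the largest level. List the members as $h_0,\dots,h_j$, starting with that member and placing $e$ in one of the first two positions. Bound (b) is now available at every step with $m(K)\ge2$. Bound (c) applies to the step revealing $h_1$.

*Case 3: each $h_i$ meets the union of the earlier supports in a heavy set $K_i$.* The conditional mean at step $i$ is at most $\beta_i/m(K_i)$, where
$$\beta_1=\min\{\eta,\,2pm(K_1)+\mu\},\qquad\beta_i=\min\{\theta,\,2pm(K_i)+\mu\}\quad(i\ge2).$$
If $\mu\le2pm(K_i)$ for every $i$, the product of these means is at most $(4p)^j$.

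Otherwise, we claim that $\prod_i\beta_i\le C\eta\mu$. If the inequality fails at some $i\ge2$, use $\beta_i\le2\mu$ and $\beta_1\le\eta$. If it fails only at $i=1$, use $\beta_1\le2\mu$ and $\beta_2\le4pm(K_2)\le2\eta$. The last inequality follows from (2), since $K_2$ contains one of the sets in (8).

Each cluster thus contributes at most
$$p(4p)^j+\frac{C\eta\,\mathbb E[b_{h_0}\mu]}{\prod_i m(K_i)}.$$
There are at most $CN^jR\tau$ clusters, so the first terms sum to at most $CR\tau/N$. Summing successively over $h_j,\dots,h_0$ bounds the second terms by $C\eta\sigma$.

*Case 4: otherwise.* Let $t$ be minimal such that some $h_i$ with $i>t$ meets the union of the supports of $h_0,\dots,h_t$ in a light set $K$. Pairwise intersections are heavy, so $t\ge1$.

If $m(K)\ge2$, reveal $h_i$ directly after $h_t$. Together with the step revealing $h_1$, this costs $C\eta(\tau p+\mu)$, which suffices.

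If $m(K)=1$, write $K=K_-\cup K_+$. Here $K_-$ is the intersection of $h_i$'s support with those of $h_0,\dots,h_{t-1}$, and $K_+$ is its intersection with that of $h_t$. Both sets are heavy, and together they determine the attempt of $h_i$. There are at most $2^dN/\tau$ heavy sets, so $h_0,\dots,h_{t-1}$ leave at most $CN/\tau$ choices for $h_i$. Reveal $h_i$ directly after $h_{t-1}$. By (b), the cost is $C(N/\tau)(p+\mu/\tau)$, and the total contribution is at most
$$C(1/\tau+\sigma N/\tau^2).$$
For $d\ge3$, this is at most $C\mathcal E$ because $\tau^2\ge N/\gamma$.

For $d=2$, Case 4 cannot occur. If $j=2$, then $I_1,I_2$ are the two singletons of $e$. Since each attempt has one label per source, the supports of $g_1,g_2$ are disjoint, and we are in Case 3. This proves (9). ∎

### A.4 Recovering the Dispersion

**Lemma A.4.** $\Phi(0)\ge e^{-Np}+e^{-\lambda}\delta+c\operatorname{Var}\Lambda$.

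*Proof.* Put $Z=\Lambda-\mathbb E\Lambda$. Independent centered Euclidean vectors satisfy
$$\mathbb E\Big\|\sum_i z_i\Big\|^4\le3\,\mathbb E\Big(\sum_i\|z_i\|^2\Big)^2,$$
as one sees by expanding. Group the sets $J$ by the sources they use. Apply this inequality to each group once per source, conditioning on the other sources. This gives the following case of the square-function inequality of Bourgain (1980):
$$\mathbb EZ^4\le C\,\mathbb E\Big(\sum_{J\ne\emptyset}\Lambda_J^2\Big)^2.$$
By the bounds on $\Lambda_J$ and Lemma A.1, the right side is at most $C\sum_{J\ne\emptyset}\mathbb E[\Lambda_J^2Y]\le C\,\mathbb EZ^2$. Hence, for a sufficiently large constant $M$,
$$\mathbb E[Z^2\mathbf 1(|Z|\le M)]\ge\mathbb EZ^2-\mathbb EZ^4/M^2\ge\tfrac12\mathbb EZ^2.$$
Convexity and $\phi''(x)\ge e^{-|x|}$ now give $\mathbb E\phi(\Lambda)\ge e^{-\mathbb E\Lambda}+c\,\mathbb EZ^2$. Finally, $e^{-\mathbb E\Lambda}\ge e^{-Np}(1+\delta)$. ∎

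**Lemma A.5.** $\sigma\le C(\Gamma+\operatorname{Var}\Lambda+\delta+\rho)$.

*Proof.* Define
$$\nu_K=\sum_{e\supseteq K}\mathbb E[b_e\mid X_K],\qquad 
\nu_K^u=\sum_{e\supseteq K}\mathbb E[u_e\mid X_K],\qquad D_K=m(K)w_K-\nu_K.$$
Then $\nu_K\le\theta$, $D_K\ge0$ and $\sum_K\mathbb ED_K=2^d(\delta+\rho)$. Put $\psi_K=\nu_K\mathbf 1[w_K>2p]$ and $\sigma_K=\mathbb E[\psi_Km(K)w_K]$. Since $\mu_e\le\theta$ wherever $a_e>0$,
$$\sigma\le\theta\rho+\sum_{K:\,m(K)\ge2}\sigma_K.$$

For distinct attempts $e,f\supseteq K$ and $g_e\in\{b_e,u_e\}$, we have
$$\mathbb E[g_eW_f]=\mathbb E[g_ew_{e\cap f}]\ge\mathbb E\big[\mathbb E[g_e\mid X_{e\cap f}]^2\big]\ge\mathbb E\big[\mathbb E[g_e\mid X_K]^2\big].$$
When $m(K)\ge2$, Cauchy–Schwarz therefore gives
$$\mathbb E\Big(\sum_{e\supseteq K}\mathbb E[g_e\mid X_K]\Big)^2\le2\sum_{e\ne f;\ e,f\supseteq K}\mathbb E[g_eW_f].$$
Use $g_e=b_e$ for light $K$, and $g_e=u_e$ for heavy $K\not\subseteq S$. Replacing $W_f$ by $b_f$ costs at most $C(\delta+\rho)$ in total, by Lemma A.1. Every resulting pair occurs in $\Gamma$, and each is counted at most $2^d$ times. Here we use that $e\cap S$ is heavy whenever $u_e\not\equiv0$. Thus
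$$\sum_{K\text{ light},\ m(K)\ge2}\mathbb E\nu_K^2+\sum_{K\text{ heavy},\ K\not\subseteq S}\mathbb E(\nu^u_K)^2\le C(\Gamma+\delta+\rho).\tag{10}$$

For light $K$, the bound $\sigma_K\le\mathbb E\nu_K^2+\theta\,\mathbb ED_K$ and (10) suffice.

For heavy $K$, use $w_K\le2(w_K-p)$ on the support of $\psi_K$, together with
$$m(K)(w_K-p)=\sum_{\emptyset\ne J\subseteq K}\frac{m(K)}{m(J)}\big(\nu_J^{=J}+D_J^{=J}\big).$$
We have $\psi_K\le\theta$ and $\mathbb E\psi_K^2\le\sigma_K$. The inequality $2xy\le2^{-d-1}x^2+2^{d+1}y^2$ then gives
$$\sigma_K\le\tfrac12\sigma_K+C\sum_{\emptyset\ne J\subseteq K}\frac{m(K)}{m(J)}\Big(\mathbb E(\nu_J^{=J})^2+\mathbb ED_J\Big).$$
Sum over heavy $K$, using $\sum_{K\supseteq J}m(K)\le2^dm(J)$. For heavy $J$, the component $\nu_J^{=J}$ equals $\Lambda_J$ if $J\subseteq S$, and equals $\Lambda_J+(\nu_J^u)^{=J}$ otherwise. Orthogonality and (10) finish the proof. ∎

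### A.5 Proof of the Main Theorem

By (1) and (4),
$$P_{\mathcal D}\ge\Phi(1)-\rho-\tfrac12e^{-\lambda}\delta\ge\Phi(1)-C\mathcal E-\tfrac12e^{-\lambda}\delta.$$
Proposition A.2 and Lemma A.4 give
$$P_{\mathcal D}\ge e^{-Np}+c(\Gamma+\operatorname{Var}\Lambda+\delta)-C\mathcal E.$$
By Lemma A.5 and (4), after changing the constants,
$$P_{\mathcal D}\ge e^{-Np}+c(\sigma+\delta)-C\gamma\sigma-CR\tau/N.$$
These constants do not depend on $\gamma$, so we can fix $\gamma$ with $C\gamma\le c/2$. Then $R$ and $\tau/\tau_0$ are bounded in terms of $d,\lambda$, and $R\tau/N=O(\kappa_N)$. Since $\mathrm{Disp}\le\sigma+\delta$, Theorem 3.1 follows. ∎

### A.6 Proofs of the Remaining Results

**Proof of Theorem 4.1.** Put $n=\lfloor\sqrt N\rfloor$ and $q=\lceil3/p\rceil$. Each of the first three sources is uniform on $q$ topics, and $W$ ignores any other sources. Let
$$1-W(x)=(1-p')\mathbf 1[x_1,x_2,x_3\text{ are distinct}],$$
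where $p'\in[0,1]$ is chosen so that $(1-p')(1-1/q)(1-2/q)=1-p$.

On the first three sources, use the $n^2$ label triples $(a,b,a+b)$ with $a,b\in\mathbb Z_n$. All other labels, including those of the remaining $N-n^2$ attempts, are fresh. In the square, every two labels from different sources among the first three occur together. Therefore
$$\frac{P_{\mathcal D}}{P_{\rm div}}=\frac{Q}{[(1-1/q)(1-2/q)]^{n^2}},$$
where $Q$ is the probability that three independent lists of $n$ topics are pairwise disjoint.

Draw the first list uniformly, and the second uniformly from the topics absent from the first. Let $R_1,R_2$ count the draws that repeat an earlier entry of their own list. Under this law,
$$Q=\mathbb E\Big[\Big(1-\frac{n-R_1}q\Big)^n\Big(1-\frac{2n-R_1-R_2}q\Big)^n\Big].$$
With $t=n/q+2n^2/q^2$, the inequality $\log(1-x)\le-x-x^2/2$ gives
$$Q\le\exp\Big(-\frac{3n^2}q-\frac{5n^3}{2q^2}\Big)\,\mathbb Ee^{t(2R_1+R_2)}.$$
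Given the past, the $i$th draw in either list is a repeat with probability at most $(i-1)/(q-n)$. Hence, for $n\le q/4$,
$$\log\mathbb Ee^{t(2R_1+R_2)}\le\frac{(e^{2t}+e^t-2)n^2}{2(q-n)}=\frac{3n^3}{2q^2}+O\Big(\frac{n^4}{q^3}\Big).$$
It follows that
$$\log\frac{P_{\mathcal D}}{P_{\rm div}}\le-\frac{n^3}{q^2}+O\Big(\frac{n^4}{q^3}+\frac{n^2}{q^2}\Big).\tag{11}$$
For $p=\lambda/N$, the right side is $-(\lambda^2/9+o(1))N^{-1/2}$. Since $P_{\rm div}\to e^{-\lambda}$, this proves the stated gain. Dividing (11) by $\log(1-p)$ gives $N_{\rm eff}-N=\Omega(\sqrt N)$, and Theorem 3.1 gives the matching upper bound. ∎

For Condition-III, take instead $N=n^2$ with $n=\lfloor\beta q\rfloor$, where $\beta>0$ is a small constant, and let $p\to0$. Then (11) gives $N_{\rm eff}/N\ge1+\beta/3-O(\beta^2)-o(1)$.

**Proof of Corollary 5.1.** Fix $\lambda\ge1$. The gain on a question is at most $C\kappa_N$ if $Np\le\lambda$, and at most $e^{-Np}\le e^{-\lambda}$ otherwise. Letting first $N$ and then $\lambda$ tend to infinity proves part 1.

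For part 2, questions with $p=0$ give no gain. The average gain on the others is at most
$$C\kappa_N\Pr[0<p\le\lambda/N]+e^{-\lambda/2}\,\mathbb E[e^{-Np/2}\mathbf 1(p>0)].$$
The first term is $o(N^{-\alpha})$ for fixed $\lambda$. Integration by parts shows that the last expectation is $O(N^{-\alpha})$, with a constant independent of $\lambda$. The average gain is therefore at most $o(N^{-\alpha})$. On the other hand,
$$\bar P_{\rm div}-P^{\inf}\ge(1-1/N)^N\Pr[0<p\le1/N]=\Omega(N^{-\alpha}),$$
which completes the proof. ∎
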